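\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\newcommand{\seeproof}{\noindent\textit{Proof.} See Appendix~\ref{app:proofs}. $\square$\medskip}

\title{The Number of Attribution Basins of a Hopf--Cole Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax weights of a log-sum-exp layer attribute each input to the layer's $N$ neurons, and the local minima of their entropy mark its attribution basins. The Hamilton--Jacobi theory of deep learning pictures one basin per neuron at small viscosity, with basins merging as the viscosity grows. In this paper, the largest possible number of basins with a given entropy barrier $\delta$ is determined up to logarithmic factors. In input dimension $d$ it is $N^d$ for inverse-polynomial $\delta\le 1/N$. For even $d$ it is $(N/\delta)^{d/2}$ for all $\delta$ between $1/N$ and a constant. For constant initial data, which satisfy the hypothesis of that theory and include $L^2$ attention, the exponent $d$ drops to exactly $d-1$ when $d\ge2$. The upper bounds hold on all of $\R^d$, for all weights and every viscosity. Viscosity can also create basins: for $d\ge3$, an explicit layer alternates $\Omega(N)$ times between having $\Omega(N^{d-1})$ local minima and having none. The general law holds as well for the output of a single attention head.
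\end{abstract}

% ============================================================
\section{Introduction}

\begin{center}
\textit{How many attribution basins can $N$ neurons create?}
\end{center}

The natural guess is $N$. Building on an identity of \citet{darbon}, \citet{source} read the layer
\begin{equation}
 f_\varepsilon(x)=\varepsilon\log\sum_{j=1}^N e^{z_j(x)},\qquad
 z_j(x)=\frac{W_j\cdot x+b_j}{\varepsilon},\qquad x\in\R^d,
 \label{eq:layer}
\end{equation}
as a solution of a Hamilton--Jacobi equation with viscosity $\varepsilon$, with one support point of the initial data per neuron. The weights $\pi_j=e^{z_j}/\sum_k e^{z_k}$ attribute an input to the support points, and the \emph{attribution entropy}
\[
 H(x)=-\sum_j\pi_j(x)\log\pi_j(x)
\]
measures how ambiguous that attribution is. Their fold-bifurcation theorem (Theorem~8.9) assigns a local minimum of $H$ to each support point as $\varepsilon\to0$, and describes each later drop in the number of critical points as a merger of two basins. They interpret the sequence of mergers as a hierarchical clustering of the support points.

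That interpretation suggests a stronger statement: mergers are the only events, so a layer never has more than $N$ basins. The modes of a one-dimensional Gaussian kernel estimate do behave this way \citep{silverman}. For the attribution entropy the statement fails by a polynomial factor, and the exponent can be identified.

\paragraph{Contributions.}
Existing tools give two kinds of upper bound. Fewnomial theory allows $2^{O(N^2)}$ nondegenerate critical points \citep{khovanskii}. Bounds from topological persistence count only basins with a positive barrier, but they grow with the weights, with $1/\varepsilon$, and with the domain \citep{cehm,coarse}. The following results are proved here.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item Up to logarithms, a general layer has at most $N^d$ basins with inverse-polynomial barrier, and this is attained. In even dimension the whole tradeoff between count and barrier is determined (Theorem~\ref{thm:general}).
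\item For constant initial data and $d\ge2$ the sharp exponent is $d-1$ (Theorem~\ref{thm:flat}).
\item For $d\ge3$, raising $\varepsilon$ creates basins on an open set of such data (Corollary~\ref{cor:birth}). It can also empty and refill the landscape $\Omega(N)$ times (Theorem~\ref{thm:sweep}).
\item The law in (i) also governs a single attention head, and in dimension proportional to $N$ the count is exponential (Corollaries~\ref{cor:head} and~\ref{cor:exp}).
\end{enumerate}
The upper bounds combine local polynomial approximation \citep{yomdin,coarse} with random sampling of hyperplanes \citep{cs,matousek}. Appendix~\ref{app:related} details these debts.

\paragraph{Notation.}
For a quantity $a=(a_j)$ indexed by neurons, $\bar a=\E_\pi a=\sum_j\pi_ja_j$. The standard basis is $\mathbf e_1,\dots,\mathbf e_d$. Implied constants depend only on $d$ unless they are called absolute.

% ============================================================
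\section{Background}

\paragraph{Flat Initial Data.}
Fix the time parameter of \citet{source} at $t=1/4$, which loses no generality. Support points $y_j$ and initial data $g$ then correspond to $W_j=2y_j$ and $b_j=-g(y_j)-|y_j|^2$. The fold-bifurcation theorem assumes
\begin{equation}
 g(y_k)<g(y_j)+|y_k-y_j|^2\qquad\text{for all }j\ne k.
 \label{eq:hyp}
\end{equation}
Call a layer \emph{flat} if the $y_j$ are distinct and $g\equiv0$. Then \eqref{eq:hyp} holds, and $\pi_j\propto e^{-|x-y_j|^2/\varepsilon}$ are the weights of $L^2$ attention.

\paragraph{Derivatives of the Entropy.}
Let $a_j=\partial_wz_j$ be the slopes in a direction $w$. Differentiating $H=\log\sum_je^{z_j}-\bar z$ gives
\begin{equation}
 \partial_wH=-\E_\pi\bigl[a(z-\bar z)\bigr],\qquad
 \partial_w^2H=-\E_\pi\bigl[(a-\bar a)^2(1+z-\bar z)\bigr].
 \label{eq:der}
\end{equation}
Since $z_j-\bar z=\log\pi_j+H$, both expressions are functions of $(\pi,a)$. They extend continuously to probability vectors with zero entries.

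\paragraph{Basins and Barriers.}
A \emph{$\delta$-basin}, or basin with barrier $\delta>0$, of a continuous function $F$ is a nonempty bounded open set $U$ with
\[
 \min_{\partial U}F\ \ge\ \min_{\overline U}F+\delta .
\]
It contains a local minimum. It remains a $\delta/2$-basin when $F$ changes by at most $\delta/4$ on $\overline U$. Let $B_d(N,\delta)$ be the largest number of pairwise disjoint $\delta$-basins of $H$, over all layers on $\R^d$ with at most $N$ neurons and all $\varepsilon>0$. Let $B_d^\flat(N,\delta)$ be the same maximum over flat layers.

% ============================================================
\section{Basins of a General Layer}

\begin{theorem}[Width--barrier law]
\label{thm:general}
For every $d\ge1$ there is $C=C(d)$ such that, whenever $m:=\min(N,1/\delta)\ge C$,
\[
 C^{-1}N^{\lfloor d/2\rfloor}m^{\lceil d/2\rceil}
 \ \le\ B_d(N,\delta)\ \le\
 N^{\lceil d/2\rceil}m^{\lfloor d/2\rfloor}\log^C(N/\delta).
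\]
Up to the logarithmic factor, $B_d(N,\delta)$ therefore equals $N^d$ when $\delta\le1/N$, and $(N/\delta)^{d/2}$ when $d$ is even and $1/N\le\delta\le1/C$.
\end{theorem}

\seeproof

\paragraph{Ladders.}
Place a neuron with logit $-s\le0$ next to many neurons with logit $-1$. To first order it raises the entropy by a multiple of $se^{-s}$. This bump vanishes both when the neuron is fully on and when it is off. A \emph{ladder} of neurons with logits $-q^{2r}\ell(x)$, $r=1,2,\dots$, where $\ell$ is affine and $q$ is large, thus produces one ridge per neuron and almost no drift between ridges. Attaching a ladder to each facet of a polytope produces a grid of basins at every vertex.

\begin{remark}[Constant barriers]
Even for a barrier independent of $N$ there can be $\Omega(N^{\lfloor d/2\rfloor})$ basins, although the tropical limit of \eqref{eq:layer} has at most $N$ linear regions.
\end{remark}

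% ============================================================
\section{Basins under Flat Initial Data}

Flat data cost exactly one power of $N$.

\begin{theorem}[Sharp exponent for flat layers]
\label{thm:flat}
There are an absolute constant $c>0$ and constants $C=C(d)$ such that, for $d\ge2$, $N\ge2$ and $0<\delta\le1/(10N)$,
\[
 \lfloor cN/d\rfloor^{\,d-1}\ \le\ B_d^\flat(N,\delta)\ \le\ N^{d-1}\log^C(N/\delta).
\]
The lower bound is attained at $\varepsilon=1$ on a nonempty open set of support configurations.
\end{theorem}

\seeproof

Two effects cause the loss. If the support points carrying weight are much closer together than $\sqrt\varepsilon$, the entropy essentially decreases along rays leaving them. The next lemma shows that at a local minimum they cannot be much farther apart either. Only polylogarithmically many length scales remain, and at each of them one direction is too constrained to carry a ladder.

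\begin{lemma}[Concentration at a local minimum]
\label{lem:var}
At every critical point of $H$,
\[
 \varepsilon^2\Delta H=-\E_\pi|W-\bar W|^2-\Cov_\pi(|W|^2,z).
\]
At every local minimum for a flat layer, $\E_\pi|y-\bar y|^2\le\varepsilon\Var_\pi z\le\varepsilon N$.
\end{lemma}

\seeproof

\begin{remark}[Normalized weights]
If the $W_j$ have a common norm and are not all equal, the identity gives $\Delta H<0$ at every critical point. Such a layer has no basin, whatever its biases and viscosity.
\end{remark}

% ============================================================
\section{The $\varepsilon$ Parameter: Birth and Death of Basins}

\begin{proposition}[Small viscosity]
\label{prop:cold}
Suppose the $W_j$ affinely span $\R^d$, and any neurons whose logits coincide at some input have affinely independent weights. Then $H$ has at most $N$ local minima for all sufficiently small $\varepsilon$.
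\end{proposition}

\seeproof

A flat layer with $N>d$ meets these assumptions if no $d+1$ support points lie on a hyperplane and no $d+2$ lie on a sphere. This condition is open and dense, so Theorem~\ref{thm:flat} gives the following.

\begin{corollary}[Viscosity creates basins]
\label{cor:birth}
For $d\ge3$ and large $N$, a nonempty open set of flat layers of width at most $N$ have at most $N$ local minima for small $\varepsilon$, and $\Omega(N^{d-1})$ at $\varepsilon=1$.
\end{corollary}

Creation can also be repeated, with complete extinction in between.

\begin{theorem}[Repeated extinction]
\label{thm:sweep}
Let $d\ge3$ and $R,L\ge1$. Consider the flat layer with the $N=(d-1)(R+1)+2L+3$ support points
\[
 0,\qquad -q^{2r}\mathbf e_i\quad(1\le i<d,\ 1\le r\le R+1),\qquad
 \pm Q^l\mathbf e_d\quad(1\le l\le L+1).
\]
If $q$ and then $Q$ are chosen large enough, then for every $l=1,\dots,L$:
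\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item at $\varepsilon=Q^{2l}/(2+\log N)$, the entropy has at least $R^{d-1}$ local minima;
\item at $\varepsilon=Q^{2l+3/2}$, it has no local minimum in $\R^d$.
\end{enumerate}
\end{theorem}

\seeproof

The two sequences of viscosities interlace. With $R$ and $L$ proportional to $N$, a single sweep of $\varepsilon$ creates and destroys $\Omega(N^d)$ local minima. A hierarchical clustering of $N$ points has at most $N-1$ mergers.

% ============================================================
\section{Consequences of the Count}

\paragraph{Attention Heads.}
The general law is not special to entropy.

\begin{corollary}[Basins of one head]
\label{cor:head}
Both bounds of Theorem~\ref{thm:general} hold when $H$ is replaced by the readout $\sum_j\pi_j(x)v_j$ and the maximum is also taken over values $v_j\in[-1,1]$.
\end{corollary}

\seeproof

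In particular, the upper bound applies to the Gibbs-weighted label average of \citet{source} with bounded labels.

\paragraph{High Dimension.}
Since $c$ is absolute, Theorem~\ref{thm:flat} can be applied with $d=\lfloor cN/2\rfloor$.

\begin{corollary}[Exponentially many basins]
\label{cor:exp}
In dimension proportional to $N$, a flat layer with at most $N$ neurons can have $2^{\Omega(N)}$ disjoint basins with barrier $1/(10N)$. The implied constant is absolute.
\end{corollary}

% ============================================================
\section{Conclusion}

At small viscosity a generic layer has at most one attribution basin per neuron. At intermediate viscosity a basin can belong to a combination of neurons. Up to logarithms, the number of basins with inverse-polynomial barrier can then reach $N^d$ for general data and $N^{d-1}$ for flat data, and no more. Hypothesis \eqref{eq:hyp} and genericity are therefore not enough to turn the fold-bifurcation picture into a clustering of the support points.

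% ============================================================
\appendix

% ============================================================
\section{Related Work}
\label{app:related}

\paragraph{Modes of Gaussian mixtures.}
The local minima of the Hopf--Cole solution itself are the modes of an isotropic Gaussian mixture. \citet{efr} showed that these can be superlinear in the number of components as the dimension grows. Further bounds and finiteness results are due to \citet{aeh}, \citet{nguyen} and \citet{ar}. The function studied here is different: it is the entropy of the posterior over components.

\paragraph{Fewnomials.}
Clearing denominators in \eqref{eq:der} turns $\nabla H=0$ into cubic equations in $x$ and the $N$ exponentials, which is where the bound of \citet{khovanskii} applies. Separating terms by widely spaced scales, as the ladders do, is a classical device for showing that Descartes-type bounds are sharp.

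\paragraph{Coarse counting.}
Bounding robust topological features by local polynomial approximation goes back to \citet{yomdin} and was developed for persistence by \citet{coarse}. Lemma~\ref{lem:tame} is an instance of their method. Their bounds depend on norms of derivatives. The work here lies in finding a decomposition whose size is independent of the weights and has the right dependence on $N$ and $\delta$.

\paragraph{Attention in fixed dimension.}
\citet{gupta} evaluate attention by keeping the nearly maximal logits and approximating the exponential by a polynomial. \citet{hc} obtain faster algorithms using Clarkson--Shor sampling and anchor keys shared by many queries. The reference neuron in the proof of Theorem~\ref{thm:flat} plays a similar role to their anchors. Those papers bound running times and do not count extrema. The sampling in the proof of Theorem~\ref{thm:general} is a weighted net in the sense of \citet{hw}, followed by the counting argument of \citet{cs}.

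% ============================================================
\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:var} (Concentration)}

At a critical point \eqref{eq:der} gives $\Cov_\pi(W,z)=0$. Hence $\Cov_\pi(|W-\bar W|^2,z)=\Cov_\pi(|W|^2,z)$, and summing the second formula of \eqref{eq:der} over coordinate directions gives the identity.

For a flat layer, $\varepsilon z=W\cdot x-|W|^2/4$, so $\Cov_\pi(|W|^2,z)=-4\varepsilon\Var_\pi z$. Since $W=2y$, the condition $\Delta H\ge0$ reads $\E_\pi|y-\bar y|^2\le\varepsilon\Var_\pi z$. Finally, $\Var_\pi z\le\sum_j\pi_j\log^2\pi_j\le N$. \qed

\subsection*{The Ladder Construction}

\begin{lemma}[Ladders]
\label{lem:ladder}
Let $\ell_1,\dots,\ell_n$ be affine functions on $\R^d$. Suppose the polyhedron $\{\ell_i\ge0\text{ for all }i\}$ has $V$ vertices, with exactly $d$ of the $\ell_i$ vanishing at each. Let $R\ge1$ be an integer and $A\ge20d(R+1)$. Put $s_{i,r}=q^{2r}\ell_i$ for $1\le r\le R+1$, and
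\[
 E=\sum_{i,r}e^{-s_{i,r}},\qquad G=\sum_{i,r}s_{i,r}e^{-s_{i,r}},\qquad
 \Phi=\log(A+E)+\frac{A+G}{A+E}.
\]
For large $q$, the function $\Phi$ has $VR^d$ disjoint $1/(5A)$-basins, and $0\le E,G\le2d(R+1)$ on their closures.
\end{lemma}

\begin{proof}
On the square $0\le E,G\le A/10$,
\begin{equation}
 \partial_G\Phi=\frac1{A+E}\ge\frac{10}{11A},\qquad
 |\partial_E\Phi|=\frac{|E-G|}{(A+E)^2}\le\frac1{10A}.
 \label{eq:phi}
\end{equation}
Fix a vertex and use the functions vanishing there, say $\ell_1,\dots,\ell_d$, as coordinates. For $(r_1,\dots,r_d)\in\{1,\dots,R\}^d$ let
\[
 U=\{q^{-2r_i-2}<\ell_i<q^{-2r_i}\text{ for }i\le d\}.
\]
As $q\to\infty$ these boxes shrink to their vertex, so all $VR^d$ boxes are eventually disjoint. On $\overline U$ the ladders $i>d$ contribute $o(1)$ to $E$ and $G$. Thus $0\le E,G\le d(R+1)+o(1)\le 2d(R+1)\le A/10$.

Let $x\in\partial U$, with $\ell_i(x)$ at an endpoint of its interval. Obtain $x'\in\overline U$ by resetting this one coordinate to $q^{-2r_i-1}$. One rung of ladder $i$ has $s=1$ at $x$ and $s\in\{q,1/q\}$ at $x'$. Each other rung of that ladder has $s\le1/q$ at both points or $s\ge q$ at both. Therefore $G(x)-G(x')=1/e+o(1)$ and $|E(x)-E(x')|\le1+o(1)$, uniformly in $x$. By \eqref{eq:phi}, for large $q$,
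\[
 \Phi(x)-\Phi(x')\ge\frac1A\Bigl(\frac{10}{11e}-\frac1{10}-o(1)\Bigr)>\frac1{5A}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general} (Lower Bound)}

Take $R=\lfloor c_1m\rfloor\ge1$ with $c_1=c_1(d)$ small, and put $M=60d(R+1)$ and $A=M/e$. The layer with logits $-s_{i,r}$ and $M$ further logits equal to $-1$ has entropy exactly $\Phi$. For small $c_1$ one has $1/(5A)\ge\delta$, $M\le N/2$, and $n:=\lfloor N/(2R+2)\rfloor\ge3d$.

Let the polyhedron be a product of $\lfloor d/2\rfloor$ polygons with $\lfloor n/d\rfloor$ sides each, times a half-line if $d$ is odd. It has at most $n$ facets, so the layer has at most $N$ neurons. Lemma~\ref{lem:ladder} gives
\[
 \lfloor n/d\rfloor^{\lfloor d/2\rfloor}R^d=\Omega\bigl(N^{\lfloor d/2\rfloor}m^{\lceil d/2\rceil}\bigr)
\]
disjoint $\delta$-basins. \qed

\subsection*{Proof of Theorem~\ref{thm:flat} (Lower Bound)}

Set $\varepsilon=1$. Since $8e^{-2}>1>16e^{-3}$, some $\beta\in(2,3)$ satisfies $8(\beta-1)e^{-\beta}=1$. Place $M$ support points at $0$, place $4M$ at each of $\pm\sqrt\beta\,\mathbf e_d$, and place one at $-\eta q^{2r}\mathbf e_i$ for each $i<d$ and $1\le r\le R+1$. In the coordinates $\ell_i=2\eta x_i$ and $\theta=2\sqrt\beta\,x_d$, the logits are
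\[
 0,\qquad \pm\theta-\beta,\qquad -q^{2r}\ell_i-\eta^2q^{4r}.
\]
First drop the terms $\eta^2q^{4r}$. Put $A=M(1+8e^{-\beta})=8M\beta e^{-\beta}$, and define $E,G$ as in Lemma~\ref{lem:ladder} for the orthant of $\R^{d-1}$. Then $H=\log A+\Psi(\theta,E/A,G/A)$, where
\[
 \Psi(\theta,u,v)=\log\zeta+\frac{\cosh\theta-\beta^{-1}\theta\sinh\theta+v}{\zeta},\qquad
 \zeta=1+\frac{\cosh\theta-1}{\beta}+u .
\]
At $\theta=0$ this gives $H=\Phi$. The function $\Psi$ is smooth and even in $\theta$, and $\partial_\theta^2\Psi(0,0,0)=1-2/\beta>0$. Hence there are absolute constants $c_0,\theta_0>0$ with
\begin{equation}
 \Psi(\theta,u,v)\ge\Psi(0,u,v)+c_0\theta^2\qquad\text{for }|\theta|,u,v\in[0,\theta_0].
 \label{eq:pin}
\end{equation}

Take $M=C_1d(R+1)$, with $C_1$ an absolute integer so large that $A\ge20d(R+1)$, $\theta_0A\ge2d(R+1)$ and $c_0\theta_0^2\ge1/(5A)$. Let $U$ be one of the $R^{d-1}$ basins from Lemma~\ref{lem:ladder}. By \eqref{eq:pin}, $U\times(-\theta_0,\theta_0)$ is a $1/(5A)$-basin.

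Now restore the dropped terms with $\eta>0$ small, and then move the support points slightly and arbitrarily, making them distinct. The barriers remain at least $1/(10A)$. With $R=\lfloor cN/d\rfloor$ and $c$ a small absolute constant, there are at most $N$ neurons and $A\le9M\le N$. If $R=0$ there is nothing to prove. \qed

\subsection*{Tools for the Upper Bounds}

Let $N\ge2$ and $\delta\le1/2$. Put
\[
 T=\lceil C_0\log(N/\delta)\rceil,\qquad \rho=\frac{\delta}{20T},
\]
where the absolute constant $C_0\ge2$ is so large that $Ne^{-T}\le e^{-10}\rho$. Write $f=\max_kz_k$, and call $\gamma_k=f-z_k\ge0$ the \emph{gap} of neuron $k$. By the chain rule for entropy, deleting neurons of total weight $w\le\rho$ and renormalizing changes $H$ by at most
\begin{equation}
 w\log(eN/w)\le\rho T=\delta/20 .
 \label{eq:delete}
\end{equation}

A \emph{witness} of a $\delta$-basin $U$ is a point $x\in U$ with $H(x)<\min_{\overline U}H+\delta/4$. It suffices to bound finite families of disjoint basins. Such a family lies in a compact box $\mathcal X$. Its parameters may be perturbed slightly at the cost of halving $\delta$, which affects only constants.

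Call a family of hyperplanes \emph{simple} if any members with a common point have linearly independent normals. Arbitrarily small generic translations make a finite family simple. A polytope cut out by a simple family is a simple polytope, so it has $O(1)$ faces and flags per vertex.

Two published results are used.
\begin{itemize}[leftmargin=*]
\item \emph{Upper bound theorem} \citep{mcmullen}. An intersection of $n$ halfspaces in $\R^D$ has $O_D(1+n^{\lfloor D/2\rfloor})$ faces.
\item \emph{Shallow cutting lemma} \citep{matousek}. Take $n$ nonvertical hyperplanes in general position in $\R^D$, and $K\ge1$. The points lying strictly below at most $K$ of them can be covered by $O_D(\lceil n/K\rceil^{\lfloor D/2\rfloor})$ closed, possibly unbounded, $D$-simplices. The interior of each simplex meets at most $K$ of the hyperplanes.
\end{itemize}

Call a set $X\subset\R^d$ \emph{tame} if there are a neuron $j$ and a set $S$ of neurons with two properties. For each $k\in S$, the function $z_k-z_j$ oscillates by at most $10$ on $X$. The neurons outside $S$ have total weight at most $\rho$ everywhere on $X$.

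\begin{lemma}[Counting on a tame polytope]
\label{lem:tame}
Let $P$ be a compact convex polytope of dimension at most $d+1$ with $F$ faces. Let $\iota:P\to\R^d$ be affine, with $\iota(P)$ tame. In any family of disjoint $\delta$-basins, at most $FT^{O(1)}$ have a witness in $\iota(P)$.
\end{lemma}

\begin{proof}
Fix $p_0\in P$, and let $(\alpha_k)_{k\in S}$ be the softmax over $S$ at $\iota(p_0)$. Let $u_k$ be $(z_k-z_j)\circ\iota$ minus its value at $p_0$, so that $u_k$ is affine and $|u_k|\le10$ on $P$. The entropy of the softmax over $S$ is
\[
 \log Z-\frac1Z\sum_{k\in S}\alpha_ke^{u_k}(u_k+\log\alpha_k),\qquad
 Z=\sum_{k\in S}\alpha_ke^{u_k}\in[e^{-10},e^{10}],
\]
and $\sum_k\alpha_k|\log\alpha_k|\le\log N\le T$. The function $e^u$ on $[-10,10]$ and the functions $\log Z$ and $1/Z$ on $[e^{-11},e^{11}]$ are analytic. Polynomials of degree $O(T)$ therefore approximate them within any fixed multiple of $\delta/T$. Substituting these and using \eqref{eq:delete} gives a polynomial $\varphi$ of degree $O(T^2)$ with $|H\circ\iota-\varphi|<\delta/8$ on $P$.

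Add a small generic linear function to $\varphi$. By Sard's theorem, its critical points on the affine hull of each face are then nondegenerate. By B\'ezout's theorem there are $T^{O(1)}$ of them per face, a vertex counting as one.

Suppose $\iota(p)$ is a witness of $U$. Let $\Gamma$ be the component of $p$ in $\{p'\in P:\varphi(p')\le\varphi(p)\}$. On $\Gamma$ one has $H\circ\iota<\min_{\overline U}H+\delta/2$. So the connected set $\iota(\Gamma)$ misses $\partial U$ and lies in $U$. The sublevel set is compact and has finitely many components, so a minimizer of $\varphi$ on $\Gamma$ is a local minimizer on $P$. It is a critical point on the face containing it in its relative interior. Disjoint basins give distinct critical points.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:general} (Upper Bound)}

For each neuron $k$ and integer $1\le i\le T$, let $h_{k,i}=z_k+i+\tau_{k,i}$ with $|\tau_{k,i}|<1/2$. Perturb the biases, the $\tau_{k,i}$ and $\mathcal X$ so that the following $n=O(NT)$ hyperplanes in $\R^{d+1}$ form a simple family: the graphs of the $z_k$, the graphs of the $h_{k,i}$, and the vertical hyperplanes over the facets of $\mathcal X$.

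Choose one witness per basin. The sum $Z=\sum_ke^{-\gamma_k}$ lies in $[1,N]$. At the cost of a factor $O(T)$, consider only the witnesses with $Z_0\le Z<2Z_0$, for a fixed $Z_0\ge1$.

\paragraph{Step 1: Sampling.}
Give $h_{k,i}$ the mass $e^{-i}/Z_0$. At a witness, $h_{k,i}\ge f$ forces $i>\gamma_k-1/2$. The functions with $h\ge f$ there thus have total mass at most $3Z/Z_0\le6$.

Let $w_0=e^{-7}\rho/(d+1)^2$ and $K=\lceil C_2T^2/\delta\rceil$, with $C_2=C_2(d)$ large. Sample each $h_{k,i}$ independently with probability $\min(1,Ke^{-i}/Z_0)$. Say that $h$ \emph{separates} two points if $h-f$ has strictly opposite signs at them. With positive probability both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If no sampled function separates two points, then all functions separating them have total mass at most $w_0$.
\item At each witness, at most $12K$ sampled functions satisfy $h\ge f$.
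\end{enumerate}
Indeed, the signs of all $h-f$ at $x$ are determined by the position of $(x,f(x))$ in the arrangement, so they form $O(n^{d+1})=e^{O(T)}$ patterns. A set of mass above $w_0$ is missed with probability at most $e^{-Kw_0}$. By Chernoff's bound, (b) fails for a given pattern with probability at most $e^{-2K}$. A union bound over patterns and pairs of patterns applies. Fix such a sample.

\paragraph{Step 2: Counting cells.}
A \emph{cell} is a polytope obtained from $\{x\in\mathcal X:z_j(x)=f(x)\}$, for some $j$, by imposing $h\ge z_j$ or $h\le z_j$ for each sampled $h$. Keep only the cells containing a witness, and discard the unsampled hyperplanes. To each remaining graph attach the closed halfspace above it. To each vertical hyperplane attach the closed halfspace containing $\mathcal X\times\R$.

Let $v$ be a vertex of a kept cell. The point $(v,f(v))$ lies on the graph of $z_j$ and on exactly $d$ other hyperplanes. These meet in a line transversal to that graph, and the point is an endpoint of the intersection of this line with the convex epigraph of $f$. Each line therefore accounts for at most two vertices. By (b), the point violates at most $12K$ of the halfspaces.

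To count the lines, retain each halfspace independently with probability $1/K$. A given line supports an edge of the intersection of the retained halfspaces with probability at least $K^{-d}(1-1/K)^{12K+1}=\Omega(K^{-d})$. By the upper bound theorem, the expected number of edges is $O(1+(n/K)^{\lceil d/2\rceil})$. Use this estimate when $K\le n$, and the trivial bound $n^d$ otherwise. The number of lines, and hence of vertices, is
\begin{equation}
 O\bigl(n^{\lceil d/2\rceil}\min(n,K)^{\lfloor d/2\rfloor}\bigr)
 \le N^{\lceil d/2\rceil}m^{\lfloor d/2\rfloor}T^{O(1)}.
 \label{eq:cells}
\end{equation}
By simplicity, each vertex lies in $O(1)$ cells. So \eqref{eq:cells} also bounds the number of simplices in the barycentric subdivisions of the kept cells.

\paragraph{Step 3: Tameness.}
Let $\sigma$ be one of these simplices that contains a witness. On $\sigma$ each gap $\gamma_k=z_j-z_k$ is affine. Let $S$ consist of the neurons whose gap oscillates by at most $3$ on $\sigma$.

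Take $k\notin S$ and put $\mu_k=\min_\sigma\gamma_k$. If $\mu_k\le T-2$, let $i=\lceil\mu_k\rceil+1$. Then $\mu_k<i+\tau_{k,i}<\mu_k+3$, so $h_{k,i}$ separates two vertices of $\sigma$. Also $e^{-\mu_k}\le e^2e^{-i}$. No sampled function separates two points of a cell, so (a) gives
\[
 \sum_{k\notin S}e^{-\mu_k}\le e^2(d+1)^2w_0Z_0+Ne^{2-T}\le e^{-4}\rho Z_0 .
\]
The neurons in $S$ consequently contribute at least $Z_0/2$ to $Z$ at the witness, and at least $e^{-4}Z_0$ throughout $\sigma$. Hence $\sigma$ is tame. Lemma~\ref{lem:tame} and \eqref{eq:cells} complete the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:flat} (Upper Bound)}

Rescale so that $\varepsilon=1$, and perturb the support points into general position. Put $\eta=e^{-T}$.

\paragraph{Step 1: Witnesses with controlled scale.}
Every $\delta$-basin $U$ has a witness $x$ with
\begin{equation}
 \diam\{y_k:\gamma_k(x)\le T^2\}\ge\eta,\qquad
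 \diam\{y_k:\gamma_k(x)<T^2\}\le e^{T^2}.
 \label{eq:scale}
\end{equation}
To see this, let $x_0$ minimize $H$ on $\overline U$. A neuron with $\gamma_k(x_0)<T^2$ has $\pi_k\ge e^{-T^2}/N$, so $|y_k-\bar y|\le Ne^{T^2/2}$ by Lemma~\ref{lem:var}. The second inequality thus holds at $x_0$. If the first holds too, take $x=x_0$.

Otherwise choose $j$ with $\gamma_j(x_0)=0$. For some $i\in\{1,\dots,N\}$, no support point has distance from $y_j$ in $[i\eta,(i+1)\eta)$. Let $S=\{k:|y_k-y_j|<i\eta\}$. Its support points are at distance at least $\eta$ from all others, and every neuron outside $S$ has gap above $T^2$ at $x_0$.

Write $x_0=y_j+\lambda_0w$ with $|w|=1$ and $\lambda_0\ge0$. Along the ray $x_\lambda=y_j+\lambda w$, $\lambda\ge\lambda_0$,
\[
 z_k-z_j=2\lambda\,w\cdot(y_k-y_j)-|y_k-y_j|^2 .
\]
Let $H_0(\lambda)$ be the entropy of the softmax over $S$ of the first term alone. By \eqref{eq:der}, $H_0'(\lambda)$ is $-\lambda$ times a variance, so $H_0$ is nonincreasing. Also by \eqref{eq:der}, entropy is $2\log N$-Lipschitz in the logits for the maximum norm. The second term therefore changes the entropy over $S$ by at most $2N^2\eta^2\log N\le\delta/20$.

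As long as all neurons outside $S$ have gap at least $T^2$, \eqref{eq:delete} now gives $|H(x_\lambda)-H_0(\lambda)|\le\delta/10$. During that time $H(x_\lambda)\le H(x_0)+\delta/5$, so the ray cannot reach $\partial U$. Since $U$ is bounded, some neuron outside $S$ must reach gap $T^2$ while the ray is still in $U$. The first such point is a witness. There, all neurons with gap below $T^2$ belong to $S$, including a maximal one, so \eqref{eq:scale} holds.

Fix one such witness per basin.

\paragraph{Step 2: A common reference neuron.}
For a witness $x$, let $n_x(\tau)$ be the number of neurons with gap at most $\tau$. Since $2^T\ge N$, some $\tau=\tau_x\in\{T,2T,\dots,T^2\}$ satisfies $n_x(\tau)\le2n_x(\tau-T)$. At the cost of a factor $O(T)$, consider only the witnesses with $K/2<n_x(\tau_x)\le K$, for a fixed power of two $K<2N$.

Apply the shallow cutting lemma to the graphs of the $z_k$. It gives $O((N/K)^{\lceil d/2\rceil})$ simplices. Assign each witness to a simplex containing $(x,f(x)-\tau_x)$, and fix a simplex $\Sigma$ that receives a witness.

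Let $\mathcal L$ consist of the neurons whose graph meets the interior of $\Sigma$ or lies weakly above all of $\Sigma$. Then $|\mathcal L|\le2K$, and all other graphs lie weakly below $\Sigma$. Each assigned witness has more than $K/4$ neurons with gap at most $\tau_x-T$, and they all belong to $\mathcal L$. By averaging, one neuron $j\in\mathcal L$ satisfies
\begin{equation}
 \gamma_j(x)\le\tau_x-T\le T^2-T
 \label{eq:ref}
\end{equation}
for at least one eighth of the assigned witnesses. Keep only those, and put $u_k=z_k-z_j$ and $v_k=y_k-y_j$. Then $\nabla u_k=2v_k$. The kept witnesses lie in
\[
 \sigma=\{x\in\mathcal X:\ (x,s)\in\Sigma\text{ for some }s\le z_j(x)-T\}.
\]
This polytope is defined by $O(1)$ inequalities, and $u_k\le-T$ on it for every $k\notin\mathcal L$.

It remains to show that at most $K^{d-1}T^{O(1)}$ witnesses are kept. The theorem then follows, because $\lceil d/2\rceil\le d-1$ gives $(N/K)^{\lceil d/2\rceil}K^{d-1}=O(N^{d-1})$.

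\paragraph{Step 3: A thin direction.}
For a kept witness $x$, let $r=\max\{\|v_k\|_\infty:\gamma_k(x)\le T^2\}$. By \eqref{eq:scale}, $r\ge\eta/(2\sqrt d)$. Let $D\in2^{\mathbb Z}$ satisfy $D\le\min(r,e^{T^2})<2D$. There are $O(T^2)$ possible values of $D$. Call neuron $k$ \emph{far} if $\|v_k\|_\infty\ge2D$, and \emph{near} otherwise. Then:
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item some neuron $k$ and some $\xi\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ satisfy $u_k(x)\ge-T^2$ and $\xi\cdot v_k\ge D$;
\item every far neuron has $u_k(x)\le-T$.
\end{enumerate}
For (a), take a neuron attaining $r$. For (b), a far neuron has $\|v_k\|_\infty>r$ or $\|v_k\|_\infty>e^{T^2}$. In either case $\gamma_k(x)\ge T^2$, by the definition of $r$ or by \eqref{eq:scale}, and \eqref{eq:ref} applies. At the cost of a factor $O(T^2)$, fix $D$ and $\xi$.

The polytope $\mathcal K=\{p\in\sigma:u_k(p)\le T^2\text{ for all }k\in\mathcal L\}$ contains the witnesses and is defined by $O(K)$ inequalities. On it, $u_k\le T^2$ for \emph{every} neuron. By (a), the point $p=x+\theta\xi/D$ lies on $\partial\mathcal K$ for some $0\le\theta<T^2+1$. At the cost of a further factor $O(T^2)$, fix $a=\lfloor\theta\rfloor$. Put $\iota(p,\theta)=p-\theta\xi/D$ and
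\[
 \mathcal P=\bigl\{(p,\theta):\ p\in\mathcal K,\ a\le\theta\le a+1,\ \iota(p,\theta)\in\sigma,\
 u_k(\iota(p,\theta))\le-T\text{ for all far }k\in\mathcal L\bigr\}.
\]
Every remaining witness is $\iota(p,\theta)$ for a point of $\mathcal P$ with $p\in\partial\mathcal K$.

\paragraph{Step 4: Cutting the boundary.}
Introduce the \emph{cutting hyperplanes} $u_k(p)=i$, for near $k\in\mathcal L\setminus\{j\}$ and integers $|i|\le10T^2$. There are $O(KT^2)$ of them. Translate them slightly, and relax the inequalities defining $\mathcal K$ and $\mathcal P$ slightly, so that all the hyperplanes together form a simple family. The relaxation of $\mathcal K$ is understood to precede the choice of the points $p$. For sufficiently small changes, the conclusion of Step~3 persists, and by compactness each bound on a $u_k$ worsens by less than $1$.

A \emph{cell} is the intersection of a closed chamber of the cutting hyperplanes with a facet of $\mathcal P$ that comes from the constraint $p\in\mathcal K$. The images of the cells under $\iota$ cover the witnesses.

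Each image is tame. Far neurons and neurons outside $\mathcal L$ have $u_k\circ\iota\le1-T$. For near $k\in\mathcal L$,
\[
 u_k\circ\iota=u_k(p)-2\theta\,\xi\cdot v_k/D,\qquad |2\,\xi\cdot v_k/D|\le4 .
\]
On a cell, either $u_k(p)\le1-10T^2$ throughout, or $u_k(p)$ oscillates by at most $2$. In the first case $u_k\circ\iota\le-T$. In the second, $u_k\circ\iota$ oscillates by at most $10$. The neurons with $u_k\circ\iota\le1-T$ have total weight at most $Ne^{1-T}\le\rho$, as required.

Finally, count the vertices of the cells. A vertex lies on some number $\nu$ of cutting hyperplanes and on at least one hyperplane bounding $\mathcal K$. Their normals are independent and involve only $p$, so $\nu\le d-1$. Fix the $\nu$ cutting hyperplanes.
\begin{itemize}[leftmargin=*,nosep]
\item If $\nu=d-1$, they define a line in $p$-space, and $p$ is an endpoint of its intersection with $\mathcal K$. Moreover $\theta$ is an endpoint of the fiber of $\mathcal P$ over $p$. This leaves at most four vertices.
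\item If $\nu\le d-2$, the point is a vertex of the section of $\mathcal P$ by a flat of dimension $d+1-\nu\ge3$. By the upper bound theorem there are $O(K^{\lfloor(d+1-\nu)/2\rfloor})=O(K^{d-1-\nu})$ such vertices.
\end{itemize}
There are thus $O((KT^2)^{d-1})$ vertices in all. By simplicity, the same bound holds for the total number of faces of all cells. Lemma~\ref{lem:tame} bounds the number of witnesses by $K^{d-1}T^{O(1)}$. \qed

\subsection*{Proof of Proposition~\ref{prop:cold} (Small Viscosity)}

Choose $\kappa=\kappa(N)\in(0,1/4)$ so small that $\pi_j>1-\kappa$ forces $H\le1$ and $1+\log\pi_k+H\le-2$ for all $k\ne j$. The set
\[
 \{\pi_j>1-\kappa\}=\Bigl\{\sum_ke^{z_k-z_j}<(1-\kappa)^{-1}\Bigr\}
\]
is convex. In any nonzero direction the slopes $a_k$ are not all equal, so $V=\sum_{k\ne j}\pi_k(a_k-\bar a)^2>0$. On this set Cauchy--Schwarz gives $\pi_j(a_j-\bar a)^2\le\kappa V/(1-\kappa)\le V/3$, and \eqref{eq:der} gives $\partial_w^2H\ge2V-2V/3>0$. Each of these $N$ sets therefore holds at most one local minimum.

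Suppose other local minima exist along a sequence $\varepsilon\to0$. Pass to a subsequence on which their weights converge to $\pi^*$. Its support $S$ has at least two elements. The pre-activations $W_k\cdot x+b_k$, $k\in S$, differ by $O(\varepsilon)$ at these minima. The image of an affine map is closed, so they coincide exactly at some input. Hence the $W_k$, $k\in S$, are affinely independent, and the slopes $a_k=W_k\cdot w$ can be prescribed arbitrarily on $S$ up to a common constant.

Pass to the limit in \eqref{eq:der}, in the direction $\varepsilon w$. The first formula with $a=\log\pi^*$ on $S$ shows that $\pi^*$ is uniform on $S$. The second then gives $-\Var_{\pi^*}a\ge0$ for every $a$, which is impossible. \qed

\subsection*{Proof of Theorem~\ref{thm:sweep} (Repeated Extinction)}

Put $\beta=2+\log N$ and $\ell_i=2x_i/\varepsilon$ for $i<d$. Rung $r$ of ladder $i$ has logit $-q^{2r}\ell_i-q^{4r}/\varepsilon$.

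\paragraph{Claim (i).}
Let $\varepsilon=Q^{2l}/\beta$ and $\theta=2Q^lx_d/\varepsilon$. The points $\pm Q^{l'}\mathbf e_d$ have logits $\pm Q^{l'-l}\theta-\beta Q^{2(l'-l)}$. As $Q\to\infty$, the entropy converges locally uniformly in $(\ell,\theta)$ to that of a limit layer. Its logits are $-q^{2r}\ell_i$, the pair $\pm\theta-\beta$, and $2l-1$ zeros. It suffices to find $R^{d-1}$ disjoint basins with positive barrier for this layer.

Write $s=-z$ and $s_0=e^{-\beta}/(2N)$. Work in the region where all $\ell_i\ge0$ and $|\theta|\le1$. There $Z=\sum_je^{-s_j}\in[1,N]$ and $H=\log Z+\bar s$, so $\bar s\le\log N$. One member of the pair has $s\in[1,\beta]$, so $\bar s\ge2s_0$. By \eqref{eq:der},
\[
 \ell_i\,\partial_{\ell_i}H=\sum_r\pi_{i,r}s_{i,r}(\bar s-s_{i,r}),\qquad
 \partial_\theta H=(\pi_++\pi_-)\bigl[(\beta-\bar s)\tanh\theta-\theta\bigr],
\]
where $\pi_\pm$ are the weights of the pair. For $r_i\in\{1,\dots,R\}$ and large $q$, consider the disjoint boxes
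\[
 \beta q^{-2r_i-2}\le\ell_i\le s_0q^{-2r_i}\quad(i<d),\qquad|\theta|\le1 .
\]
On the upper $\ell_i$-face, rung $r_i$ has $s=s_0$ and contributes at least $s_0^2e^{-s_0}/N$ to the sum. On the lower face, rung $r_i+1$ has $s=\beta$ and contributes at most $-2\beta e^{-\beta}/N$. In both cases the other rungs have $s\to0$ or $s\to\infty$ as $q\to\infty$, and contribute $o(1)$ uniformly. At $\theta=\pm1$, $\partial_\theta H$ has the sign of $\theta$, because $\beta-\bar s\ge2$ and $2\tanh1>1$.

For large $q$ the outward derivative is thus positive on every face. No boundary point minimizes $H$ over a box, so the interior of each box is a basin with positive barrier.

\paragraph{Claim (ii).}
Fix $q$ and let $\varepsilon=Q^{2l+3/2}$. Suppose a local minimum $x$ exists along a sequence $Q\to\infty$. Pass to a subsequence on which $\pi\to\pi^*$, with support $S$.

The equation $\partial_{\ell_i}H=0$ reads $\sum_rq^{2r}\pi_{i,r}(z_{i,r}-\bar z)=0$. Each ladder therefore has a rung with $z\ge\bar z$, that is, with weight at least $e^{-H}\ge1/N$. So $S$ meets every ladder. Lemma~\ref{lem:var}, applied to such a rung, bounds $|\bar y|/\sqrt\varepsilon$ independently of $Q$. Since $Q^{l+1}/\sqrt\varepsilon\to\infty$, the same lemma shows that the points $\pm Q^{l'}\mathbf e_d$ with $l'>l$ have weights tending to $0$.

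Consider the remaining points on the $\mathbf e_d$-axis, including the origin. Along a further subsequence, one of two cases holds throughout. If $|x_d|\le Q^{l+1}$, their logits are $O(Q^{2l+1}/\varepsilon)$ and tend to $0$. If $|x_d|>Q^{l+1}$, one of $\pm Q^{l+1}\mathbf e_d$ is closer to $x$ than all of them, so none of them lies in $S$.

In either case $z_j=\ell\cdot y_j'+o(1)$ for every $j\in S$. Here $y_j'$ consists of the first $d-1$ coordinates of $y_j$ and does not depend on $Q$. Linear subspaces are closed, so $\log\pi_j^*=w\cdot y_j'+\mathrm{const}$ on $S$ for some $w\in\R^{d-1}$.

Now pass to the limit in \eqref{eq:der}, using only directions in $\ell$. The first formula in direction $w$ shows that $\pi^*$ is uniform on $S$. The second then gives $-\Var_{\pi^*}(w'\cdot y')\ge0$ for all $w'$, so $y'$ is constant on $S$. But $S$ meets $d-1\ge2$ ladders lying on different axes, a contradiction. \qed

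\subsection*{Proof of Corollary~\ref{cor:head} (Attention Heads)}

The upper bound of Theorem~\ref{thm:general} uses the entropy only through continuity and the polynomial approximation in Lemma~\ref{lem:tame}. For a readout, deleting weight at most $\rho$ costs at most $2\rho\le\delta/20$. What remains is $Z^{-1}\sum_{k\in S}\alpha_kv_ke^{u_k}$, which is approximated in the same way.

For the lower bound, give value $0$ to the constant neurons and value $1$ to each rung. Add to each rung a twin with logit $-2s_{i,r}$ and value $-1$. The readout is $G/(A+E)$, where now
\[
 G=\sum_{i,r}\bigl(e^{-s_{i,r}}-e^{-2s_{i,r}}\bigr),\qquad
 E=\sum_{i,r}\bigl(e^{-s_{i,r}}+e^{-2s_{i,r}}\bigr).
\]
Take $A\ge300d(R+1)$, so that $0\le E,G\le A/100$ on the boxes of Lemma~\ref{lem:ladder}. For the points $x,x'$ in its proof, $G(x)-G(x')=e^{-1}-e^{-2}+o(1)$ and $|E(x)-E(x')|\le2+o(1)$. The readout at $x$ exceeds that at $x'$ by at least
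\[
 \frac1A\Bigl(\frac{e^{-1}-e^{-2}}{1.01}-0.02-o(1)\Bigr)>\frac1{5A}.
\]
The choice of $R$, $M$ and $n$ changes only by constant factors. \qed

% ============================================================
\section{Discussion and Limitations}

\paragraph{Remaining gaps.}
For odd $d$ and $\delta>1/N$, the two bounds of Theorem~\ref{thm:general} differ by a factor $N\delta$ besides logarithms. For $d=1$ the upper bound has the right order, since widely spaced support points give $N-2$ basins with barrier $1/2$. For odd $d\ge3$ this range is left open. For nonconstant data satisfying \eqref{eq:hyp}, the two theorems place the exponent between $d-1$ and $d$. The powers of the logarithms have not been optimized.

\paragraph{Very small barriers.}
The upper bounds depend on $\log(1/\delta)$. They give no polynomial bound on the number of all local minima.

\paragraph{Scope of the examples.}
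The fold-bifurcation theorem of \citet{source} describes decreases in the number of critical points. What is refuted here is the stronger reading in which basins only merge. Complete extinction is proved for the configuration of Theorem~\ref{thm:sweep}, while creation holds on an open set. The constructions use weights of very different magnitudes, and no claim is made about how often training produces them.

\end{document}
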